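# Constant-Round Parallel Joins at Small Load: Tight Bounds and a Separation from External Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many servers are needed to compute a full conjunctive query without self-joins in the MPC model, when every relation has $m$ tuples and the load is small. Messages may be encoded arbitrarily, and the servers may receive any short summary of the whole input for free.

For a constant number of rounds, with load and summary of size $m^{o(1)}$, we prove that $m^{\sigma^*-o(1)}$ servers are necessary. Here $\sigma^*$ is a new quantity, the *join plan number* of the query. A simple algorithm matches this bound with polylogarithmic load and a number of rounds that depends only on the query. The join plan number can exceed the fractional edge cover number $\rho^*$ by any factor. For the triangle query it is $2$ rather than $3/2$.

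External memory algorithms attain the exponent $\rho^*$ at every memory size. Hence the simulation of MPC algorithms in external memory, due to Beame, Koutris and Suciu, cannot be reversed with a number of rounds independent of the memory size. This answers their question negatively for small memories. The case of large memories remains open.

## 1 Introduction

A cluster and a machine with a disk face a similar task when they compute a large join. Both must cut the input into pieces that fit in one memory, so that every answer can be found in some piece. The cluster processes the pieces side by side, and the single machine processes them in turn.

Beame, Koutris and Suciu [5] made one direction of this analogy precise. They turn a tuple-based algorithm in the Massively Parallel Computation (MPC) model, with $p$ servers and a constant number of rounds, into an external memory algorithm that fills its memory $O(p)$ times. They ask whether the simulation can be reversed. An external memory algorithm that fills a memory of size $W$ about $p$ times should then give a constant-round algorithm with about $p$ servers and load about $W$.

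In this paper we show that this fails when the memory is small, and we determine the loss for every query. As an example, take the triangle query $S_1(x,y),S_2(y,z),S_3(z,x)$ on relations of $m$ tuples. In external memory it suffices to fill the memory $O((m/W)^{3/2})$ times [12, 19]. We prove that for $W=m^{o(1)}$ every constant-round MPC algorithm needs $m^{2-o(1)}$ servers, which is as many as it takes to compare all pairs of tuples.

The obstacle is skew that cannot be located in time. Sending all tuples with the same $y$ to one server is safe only if that value is rare. A few rounds of small load cannot tell the rare values from the frequent ones, and the frequent ones may be too many to list in a summary. Every intermediate join must therefore be organized for its own worst case.

**Related Work.** The optimal worst-case load for a constant number of rounds is $m/p^{1/\rho^*}$, up to logarithmic factors, for binary relations [14] and for acyclic queries [11]. Hu [11] showed that some cyclic queries need more, and the best general upper bound is due to Frisk, Fan and Koutris [7]. These algorithms assume that $m$ is polynomially larger than $p$. The accompanying lower bounds, starting with [5], count the answers that a server can derive from the data it receives. Such arguments apply to external memory as well, so they cannot separate the two models. The round lower bounds of [4] restrict both the messages and their routing.

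Roughgarden, Vassilvitskii and Wang [21] prove round lower bounds of order $\log_L m$, at load $L$, for unrestricted algorithms. Their bounds hold for any number of servers. No such bound holds for a join, which can be computed in one round by giving each combination of tuples its own server. Conversely, a PRAM with unbounded concurrent access can compute joins in constant time with nearly worst-case optimal work [13].

Our proof borrows from circuit and PRAM complexity. We simplify the algorithm round by round with random restrictions [8, 16], taking into account that a missing message also carries information [6]. We then plant an answer and read a join plan off the sets of tuples on which the servers depend. This is Rossman's method for $\mathrm{AC}^0$ circuits [20], and our plans correspond to the union sequences of Li, Razborov and Rossman [15]. We neutralize the summary by fixing a few parts of the input, an idea related to Unruh's presampling [22]. The weakness of binary join plans themselves was shown in [3, 17]. Our contribution is to show that they govern all MPC algorithms in this range, and to find the exact exponent.

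**Our Contributions.** All results concern full queries without self-joins, on relations of equal size.

In Section 3 we prove matching upper and lower bounds in terms of $\sigma^*$. The lower bound is unconditional. It allows shared randomness, arbitrary messages and arbitrary statistics of bounded length. We also compute $\sigma^*$ for the main query classes of [5].

In Section 4 we let the number of rounds grow. Suppose that $\sigma^*>\rho^*$, that the load is $L\ge 2^{\sqrt{\log m}}$, and that the statistics have at most $L$ bits. Then $\Theta(\log_L m)$ rounds are necessary and sufficient to reduce the number of servers to $m^{\rho^*}$.

In Section 5 we derive the separation from external memory. No fixed number of rounds suffices for a reverse simulation of all queries, even with an arbitrary fixed polynomial overhead in the number of servers.

## 2 Background

Logarithms are in base 2, and $\tilde O$ hides factors polylogarithmic in $m$. Hidden constants may depend on the query.

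### 2.1 The MPC Model

Each relation has $m$ tuples over a domain of size polynomial in $m$. It is given as an array of $m$ *slots*, in arbitrary order. The slots are divided evenly among $p$ servers in a fixed way.

The servers share a random string. They also receive $s$ bits of *statistics*, which may be any function of the whole input and the random string. Samples, histograms, degree bounds and lists of heavy hitters are all allowed, as long as they fit in $s$ bits.

The algorithm runs for $r\ge1$ rounds. In each round, every server sends to every other server either nothing or a nonempty bit string. The *view* of a server consists of its initial data and the messages it has received, with their senders and rounds. Its messages and its final output are arbitrary functions of its view, the random string and the statistics.

The *load* is the largest number of bits that a server holds initially or receives in one round. As in [5], sending is not charged. A run *succeeds with load $L$* if its load is at most $L$ and the union of the outputs is exactly the query result.

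### 2.2 Conjunctive Queries

Let $q$ be a full conjunctive query without self-joins, with $k$ variables and $\ell\ge2$ atoms $S_1,\dots,S_\ell$. Each atom has a nonempty set of distinct variables. We identify a set $E$ of atoms with the subquery that it forms.

The *fractional edge cover number* $\rho^*(E)$ is the least total of nonnegative weights on the atoms of $E$ that gives weight at least 1 to every variable of $E$. We define $\rho^*(F\mid E)$ in the same way, using the atoms of $F$ and covering only $\mathrm{vars}(F)\setminus\mathrm{vars}(E)$. Put
$$\mathrm{cost}(E,F)=\rho^*(E)+\rho^*(F\mid E).$$

A *plan* is a binary tree whose nodes are labeled by nonempty sets of atoms. The root is labeled by all atoms, and each leaf by one atom. An internal node is labeled $E\cup F$, where the labels $E,F$ of its children are proper subsets of $E\cup F$. They may overlap. We call $\{E,F\}$ a *step*, with *sides* $E$ and $F$. The cost of the step is the larger of $\mathrm{cost}(E,F)$ and $\mathrm{cost}(F,E)$.

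The *join plan number* is
$$\sigma^*(q)=\min_{\text{plans}}\ \max_{\text{steps }\{E,F\}}\ \max\{\mathrm{cost}(E,F),\ \mathrm{cost}(F,E)\}.$$

### 2.3 Previous Results

**The AGM bound [3].** If every relation has at most $m$ tuples, then $E$ has at most $m^{\rho^*(E)}$ answers. It follows that at most $m^{\rho^*(F\mid E)}$ answers of $F$ agree with any given assignment to $\mathrm{vars}(E)$.

**Sorting and prefix sums [1, 9, 10].** Consider an array of $n$ items. In external memory, with memory size $W$ and block size $B$, both operations take $\tilde O(n/B)$ I/Os. In the MPC model, for $2\le W\le n$, both take $O(\log_W n)$ rounds on $O(n/W)$ servers, with a load of $O(W)$ items.

## 3 Constant-Round Algorithms

In this section we show that $\sigma^*$ is the optimal exponent for the number of servers. We give the algorithm first.

### 3.1 An Optimal Algorithm

The algorithm executes a plan, and prepares each step for the largest degrees that could occur.

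**Theorem 3.1.** *The query $q$ can be computed without statistics in $\ell-1$ rounds on $\lceil m^{\sigma^*(q)}\rceil$ servers, with load $O(\log^3 m)$ with probability $1-1/m$.*

*Proof.* Fix an optimal plan. In round $j-1$ we compute all nodes with $j$ atoms, so that each answer of each node is produced exactly once.

Consider a step $\{E,F\}$. The *key* of an answer of $E$ or $F$ is its projection on the common variables. Give each key a virtual grid with $\lceil m^{\rho^*(E\mid F)}\rceil$ rows and $\lceil m^{\rho^*(F\mid E)}\rceil$ columns. A shared random function maps the cells of all grids to servers.

Each answer of $E$ is sent to all cells in one random row of the grid of its key. Each answer of $F$ is sent to all cells in one random column. Two answers with the same key meet in exactly one cell, where they are joined.

By the AGM bound, each row and column is chosen by at most one answer in expectation. With high probability, every cell therefore receives $O(\log m)$ tuples. The total number of tuples sent is at most
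$$2m^{\mathrm{cost}(E,F)}+2m^{\mathrm{cost}(F,E)}\le 4p.$$
A Chernoff bound over the placement of the cells shows that, with high probability, every server receives $O(\log^2m)$ tuples. A tuple and the name of its cell take $O(\log m)$ bits. ∎

**Example 3.2.** For the triangle query, first join $S_1$ with $S_2$, at cost $1+1$. Then join $E=\{S_1,S_2\}$ with $F=\{S_3\}$. Here $\mathrm{cost}(E,F)=2+0$ and $\mathrm{cost}(F,E)=1+1$. Thus $m^2$ servers suffice.

### 3.2 Lower Bounds

Our main result says that no algorithm does substantially better. Its proof is in Appendix A.

**Theorem 3.3.** *Suppose that every plan for $q$ has a step of cost at least $\alpha\ge1$ whose sides have at most $g$ atoms each. Consider an $r$-round algorithm with $p$ servers and $s$ bits of statistics. Suppose that on every input with relations of size $m\ge2$, it succeeds with load $L$ with probability at least $1/2$. Then*
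$$p\ \ge\ 2^{-k}\left(\frac{m}{(s+1)^3\,\Lambda^{16g(r+1)}}\right)^{\alpha},\qquad\text{where }\ \Lambda=L\cdot 64^{\,\ell\lceil\sqrt{\log m}\,\rceil}.$$

Note that $\Lambda=L\cdot m^{o(1)}$. The hypothesis always holds with $\alpha=\sigma^*(q)$ and $g=\ell$, which gives the following.

**Corollary 3.4.** *For every $q$, $r$ and $\varepsilon>0$ there is a $\delta>0$ such that, for large $m$, every $r$-round algorithm with $L,s\le m^{\delta}$ needs at least $m^{\sigma^*(q)-\varepsilon}$ servers.*

The proof uses only that a server hears from at most $L$ senders per round. The bound therefore holds even if each message may be arbitrarily long.

### 3.3 Discussion

We now compare $\sigma^*$ with $\rho^*$ and compute it for several classes of queries. Call a subquery *spanning* if it contains every variable of $q$.

**Lemma 3.5.**

1. *$\rho^*(q)\le\sigma^*(q)\le\ell$.*
2. *If no two atoms have the same set of variables, then every plan has a step of cost 2 between two single atoms.*
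3. *If $q$ is a union of spanning subqueries, each with $\sigma^*\le d$, then $\sigma^*(q)\le d$.*

*Proof.* For (1), observe that $\rho^*(E\cup F)\le\mathrm{cost}(E,F)\le|E\cup F|$.

For (2), take a deepest internal node. Its children are two different atoms, and one of them has a variable that the other lacks.

For (3), take a minimal family of these subqueries whose union is $q$, and join them one at a time. Both sides of each new step are spanning, so the step costs $\max\{\rho^*(E),\rho^*(F)\}$. Adding atoms to a spanning subquery cannot increase $\rho^*$, so this is at most $d$. ∎

| Query | $\rho^*$ | $\sigma^*$ |
|---|---|---|
| Star $T_k=\bigwedge_j S_j(z,x_j)$ | $k$ | $k$ |
| Spiked star $SP_k=\bigwedge_j R_j(z,x_j),S_j(x_j,y_j)$ | $k+1$ | $k+1$ |
| Clique $K_k$, $k\ge4$ | $k/2$ | $k/2$ |
| Line $L_k$ with $k$ atoms, $k\ne3$ | $\lceil (k+1)/2\rceil$ | $\lceil (k+1)/2\rceil$ |
| Line $L_3$ | $2$ | $3$ |
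| Cycle $C_k$ | $k/2$ | $\lceil k/2\rceil$ |
| Semi-join $W_k=R(x_1,\dots,x_k)\bigwedge_j S_j(x_j)$, $k\ge2$ | $1$ | $2$ |
| Loomis–Whitney join $LW_k$, $k\ge3$ | $k/(k-1)$ | $2$ |
| $H_{\ell,d}$, defined below | $\le \ell/(\ell-d)$ | $>d/2$ |

*Table 1: The fractional edge cover number and the join plan number.*

**Stars and Cliques.** For $T_k$ we have $\rho^*=\ell$. The query $SP_k$ is the union of the spanning subqueries $\{R_j,S_1,\dots,S_k\}$. An even clique is a union of perfect matchings. An odd clique with $k\ge5$ is a union of spanning subqueries that consist of a triangle and a disjoint matching. Computing the triangle first gives each of them a plan of cost $k/2$.

**Line Queries.** Joining from left to right costs at most $\lceil k/2\rceil+1$, which equals $\rho^*$ for even $k$. For odd $k\ge5$, compute the first $k-2$ atoms and the last three atoms in this way, and join the results. Every step costs at most $(k+1)/2$.

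For $L_3$, let $E$ be a side of the last step that contains the middle atom. If $|E|=1$, then $\mathrm{cost}(E,F)=1+2$. If $|E|=2$, then $\mathrm{cost}(E,F)=2+1$.

**Cycle Queries.** Every atom lies in a spanning subquery with $\lceil k/2\rceil$ atoms, which gives the upper bound. Proper subqueries are unions of paths, whose covering programs have integral optima. The cost of the last step is thus an integer, and it is at least $k/2$.

**Semi-Joins and Loomis–Whitney Joins.** In $LW_k$ there is one atom for each set of $k-1$ variables. Both $W_k$ and $LW_k$ are unions of spanning subqueries with two atoms, so parts (2) and (3) of Lemma 3.5 give $\sigma^*=2$.

**An Unbounded Gap.** We use a variant of a query from [3]. For $\ell>d\ge1$, the query $H_{\ell,d}$ has one variable $x_T$ for every $d$-element set $T\subseteq[\ell]$, and $S_j$ contains $x_T$ exactly when $j\notin T$. Uniform weights give $\rho^*\le\ell/(\ell-d)$.

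If $|E|\le d$, then each atom of $E$ has a variable that lies in no other atom of $E$, so $\rho^*(E)=|E|$. In any plan, take a lowest node with more than $d$ atoms. Its children have at most $d$ atoms each, and one of them has more than $d/2$. Hence $\sigma^*>d/2$, and Theorem 3.3 applies with $\alpha=d/2$ and $g=d$.

## 4 Algorithms with More Rounds

In this section we determine how many rounds it takes to lower the exponent from $\sigma^*$ to $\rho^*$. The upper bound is the generic join of [17, 18], run breadth first as in [2]. We include the short argument.

**Lemma 4.1.** *The query $q$ can be computed by $O(1)$ sorts and prefix sums on arrays of length $O(m^{\rho^*(q)})$.*

*Proof.* Let $P_i$ be the join of the projections of all relations on $x_1,\dots,x_i$. For $t\in P_{i-1}$ and an atom $S_j$ that contains $x_i$, let $d_j(t)$ be the number of values of $x_i$ consistent with $t$ in $S_j$. Let $d(t)=\min_j d_j(t)$.

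In the projection of each such $S_j$, replace the value of $x_i$ by its rank among the tuples that agree on the earlier variables. The relations still have at most $m$ tuples, and their join now has $\sum_t d(t)$ tuples. By the AGM bound, $\sum_t d(t)\le m^{\rho^*(q)}$.

To compute $P_i$, look up the numbers $d_j(t)$ and make $d(t)$ numbered copies of each $t$. Extend each copy by the value of that rank in an atom attaining the minimum, and check the result against the other atoms. Each of these operations takes $O(1)$ sorts and prefix sums. ∎

**Theorem 4.2.** *Fix $q$ and $\varepsilon>0$, and let $2^{\sqrt{\log m}}\le L\le m$. With load $L$, the query can be computed in $O(\log_L m)$ rounds on $\tilde O(m^{\rho^*(q)}/L)$ servers. Every algorithm with load $L$, at most $L$ bits of statistics and at most $m^{\sigma^*(q)-\varepsilon}$ servers needs $\Omega(\log_L m)$ rounds.*

*Proof.* The first claim follows from Lemma 4.1, with $\Theta(L/\log m)$ items per server. For the second, we have $\Lambda=L^{O(1)}$, so Theorem 3.3 gives $p\ge m^{\sigma^*(q)}/L^{O(r)}$. ∎

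The lower bound also has consequences when there are polynomially fewer servers than tuples. A two-round algorithm for $LW_k$ with load $\tilde O(m/p^{1-1/k})$ is given in [5], where $m\gg p$ and heavy hitters are known for free. No fixed number of rounds achieves this load for all $k$ when $p$ is close to $m$ and the statistics are short.

**Corollary 4.3.** *Fix $k$, let $m$ be large, and let $p=\lceil m^{1-1/k}\rceil$. Every algorithm for $LW_k$ with load $\tilde O(m/p^{1-1/k})$ and at most $m^{2/k}$ bits of statistics needs at least $k/64-2$ rounds.*

*Proof.* The load is at most $m^{2/k}$. By Lemma 3.5(2), Theorem 3.3 applies with $\alpha=2$ and $g=1$. Since $p\le m$, it gives $6+32(r+1)\ge k/2-o(1)$. ∎

## 5 Applications to the External Memory Model

An external memory algorithm has $W$ words of memory, each holding one tuple, and moves data to and from disk in blocks of $B$ words. It must emit every answer, and its cost is the number of block transfers.

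Theorem 5.1 of [5] simulates a constant-round tuple-based MPC algorithm with $p\le W$ servers, each of whose data fits in memory, in $O(pW/B)$ I/Os. A *reverse simulation* would turn an algorithm with $T$ I/Os into an MPC algorithm with $\tilde O(TB/W)$ servers and load $\tilde O(W)$, in a number of rounds independent of $m$ and $W$. We also grant it $\tilde O(W)$ bits of free statistics.

**Theorem 5.1.** *For every $q$, $r$ and $\varepsilon>0$ there is a $\delta>0$ such that the following holds for large $m$ and all $W\le m^\delta$. The query can be computed in $\tilde O(m^{\rho^*(q)}/B)$ I/Os, but every $r$-round MPC algorithm with load and statistics of size $\tilde O(W)$ needs $m^{\sigma^*(q)-\varepsilon}$ servers. In particular, no reverse simulation exists for a query with $\sigma^*>\rho^*$.*

*Proof.* Combine Lemma 4.1 with Corollary 3.4. For the last claim, take $\varepsilon<\sigma^*-\rho^*$. ∎

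**Example 5.2.** By Table 1, the theorem separates the two models on the triangle, all odd cycles, the Loomis–Whitney joins, the semi-joins $W_k$ and the line $L_3$. For $L_3$, no constant-round algorithm with load and statistics of size $m^{o(1)}$ is substantially better than trying all $m^3$ triples of tuples.

If the query may vary, the gap exceeds every polynomial. This holds even when a reverse simulation would call for fewer servers than tuples.

**Theorem 5.3.** *For all positive integers $r$ and $D$ there are a query and a constant $\delta>0$ such that the following holds for large $m$ and $W=m^{2\delta}$. The query can be computed in $T$ I/Os with $TB/W=\tilde O(m^{1-\delta})$. Every $r$-round MPC algorithm with load and statistics of size $\tilde O(W)$ needs at least $m^{D}$ servers.*

*Proof.* Let $d=4D$, and choose $\delta$ so that $2\delta\,(3+16d(r+1))\le1/3$. Then choose $\ell$ so that $\ell/(\ell-d)\le1+\delta$, and take the query $H_{\ell,d}$. Lemma 4.1 gives $T=\tilde O(m^{1+\delta}/B)$. Theorem 3.3, with $\alpha=2D$ and $g=d$, gives $p\ge m^{4D/3-o(1)}$. ∎

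## 6 Conclusion

When the load and the statistics have size $m^{o(1)}$, constant-round MPC algorithms do no better than binary join plans, and the optimal exponent is $\sigma^*$. This separates them from external memory algorithms, even on the triangle query.

Our lower bound is informative only when $(sL^r)^{O(1)}$ is smaller than $m$. It leaves open whether a reverse simulation exists with $O(\log_W m)$ rounds, and in particular in the range $W\ge p$ of the forward simulation. It also does not cover algorithms that receive the frequencies of all values for free, since such statistics are far larger than the load. It would be interesting to find the optimal exponent for those algorithms.

## Appendix A: Proof of the Lower Bound

We prove Theorem 3.3. The hard input consists of many independent parts. Some hold a single answer, and the others hold samples, at various densities, of worst-case instances for subqueries. The dense samples force every server to depend on few tuples of the sparse ones (Lemma A.3). To find a single answer, the algorithm must follow a plan (Lemma A.1). It then follows the same steps on the sparse samples, which requires many servers (Lemma A.2).

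### A.1 The Hard Distribution

Give every slot a *source*, whose view is the tuple in that slot. In an extra first round, each source sends its tuple to the server that owns the slot. There are now $R=r+1\ge2$ rounds, and the servers start with empty views. Sources are not counted as servers.

Fix the random string and the value of the statistics. This gives a deterministic algorithm, which we extend arbitrarily to all views, including overloaded ones. We construct an input distribution on which every deterministic algorithm with too few servers succeeds with probability less than $2^{-s-1}$. A union bound over the $2^s$ values of the statistics, averaged over the random string, then proves the theorem.

We may assume that $L$ is a positive integer. Set
$$c_0=\lceil\sqrt{\log m}\,\rceil,\qquad c=\ell c_0,\qquad \Lambda=64^cL,\qquad \zeta=\Lambda^{-2Rg},$$
$$h=s+R+3,\qquad u=h/\zeta,\qquad N=u^3,\qquad n=\lfloor m/N\rfloor .$$
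Since $h\le(s+1)\Lambda^R$, we have $N\le(s+1)^3\Lambda^{9Rg}$. If $N>m$, the theorem is trivial. Otherwise $n\ge m/(2N)$, and $2^{-k}\zeta^3n^\alpha$ is at least the bound in the theorem. We therefore assume from now on that
$$p<2^{-k}\zeta^3n^{\alpha}. \tag{1}$$
In particular $p\le m^\ell$, because $\alpha\le\ell$.

**Parts and witnesses.** The input has $N$ *parts*. Each part owns $n$ slots of every relation and $n$ private values for every variable. A *placed tuple* is a tuple together with a slot of its relation. The *content* of a part is a set of distinct tuples over its values, placed in distinct slots of the part. Every unused slot holds a fixed dummy tuple whose values occur nowhere else. Thus every relation has exactly $m$ tuples.

A *witness* on a set $E$ of atoms, in a given part, is obtained by choosing a value for each variable of $E$ and a slot for each atom of $E$. We regard it as a set of $|E|$ placed tuples. It is *uniform* if all these choices are uniform and independent. We write $Z_E$ for the restriction of a witness $Z$ to $E$.

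**Types.** The parts are generated independently. A part first chooses uniformly one of the following types, of which there are at most $4^\ell$. The type determines how a set $J_0$ of placed tuples is drawn and divided into *units*.

* *Seed.* The set $J_0$ is a uniform witness on all atoms. It forms a single unit.

* *Grid $(E,F)$*, for sets of atoms $E$ and $F\neq\emptyset$. By LP duality there are weights $y_x\ge0$ on $\mathrm{vars}(F)\setminus\mathrm{vars}(E)$, of total $\rho^*(F\mid E)$, that sum to at most 1 in each atom of $F$. Draw a uniform witness $Z_E$. For each such variable $x$, draw a uniformly random sequence of $\lfloor n^{y_x}\rfloor$ distinct values.

  A *point* $w$ chooses one position in each sequence, and so extends the assignment of $Z_E$ to the variables of $F$. Over all points, an atom of $F\setminus E$ receives at most $n$ distinct tuples. Place them by a uniformly random injection into its slots. An atom of $F\cap E$ keeps its placed tuple from $Z_E$.

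  Each point now gives a witness $Z_F^w$ on $F$. Let $J_0=\bigcup_wZ_F^w$. Each placed tuple is a unit.

In a grid, the witnesses $Z^w_F$ are distinct, and each $Z_E\cup Z_F^w$ is a uniform witness on $E\cup F$. Let $n_{E,F}$ be the number of points. Since $\lfloor a\rfloor\ge a/2$ for $a\ge1$, we have, for nonempty $E$,
$$n_{\emptyset,E}\cdot n_{E,F}\ \ge\ 2^{-k}\,n^{\mathrm{cost}(E,F)}. \tag{2}$$

**Levels and contents.** For $i=1,\dots,R$, form $J_i$ by keeping each unit of $J_{i-1}$ independently with probability $1/\Lambda$. Independently, draw a *level* $\lambda\in\{0,\dots,R\}$ with $\Pr[\lambda\ge i]=2^{-i}$. The content of the part is a uniformly random subset of the placed tuples in $J_\lambda$. This completes the description of the input.

**Good parts.** For the analysis, let $U$ be a uniformly random set of $u$ parts of level $R$, if there are that many. Fix $b\in U$. For a possible content $Y$ of $b$, let $I_b(Y)$ be the input in which $b$ has content $Y$, the other parts of $U$ have empty content, and all remaining parts have their actual content.

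A function on the subsets of a set *depends* on an element if adding that element to some subset changes its value. Let $\mathcal D(Y)$ be the set of servers whose final view on $I_b(Y')$, as a function of $Y'\subseteq Y$, depends on every tuple of $Y$. We call $b$ *good* if both of the following hold.

* **(G1)** The final view of each server on $I_b(Y)$, as a function of $Y\subseteq J_R$, depends on at most $c$ tuples.
* **(G2)** If $b$ is a seed and its content is its whole witness $Z$, then $\mathcal D(Z)\neq\emptyset$.

### A.2 The Analysis of One Part

Condition on the levels, on $U$, and on all parts outside $U$. For each $b\in U$, the maps $I_b$ and $\mathcal D$ are then fixed. The parts of $U$ remain independent, and whether $b$ is good depends only on its own random choices.

Say that $E$ and $F$ *meet* on a witness $Z$ if $\mathcal D(Z_E)\cap\mathcal D(Z_F)\ne\emptyset$.

**Lemma A.1.** *Let $Z$ be a witness on all atoms with $\mathcal D(Z)\ne\emptyset$. Then there is a plan in which the two sides of every step meet on $Z$.*

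*Proof.* Let $|G|\ge2$ and $\mathcal D(Z_G)\neq\emptyset$. We show that $G$ is the union of two proper subsets that meet. The lemma follows by recursion.

Regard all views and messages as functions of $Y\subseteq Z_G$. Take the earliest round after which the view of some server $v$ depends on all of $Z_G$. This view is a list of messages, possibly empty ones. Each is a function of the view of a source or of an earlier view of a server. So the $j$-th message depends on exactly the tuples of $Z_{G_j}$ for some $G_j\subsetneq G$, and $\bigcup_jG_j=G$.

The $j$-th message still depends on all of $Z_{G_j}$ when the other tuples are absent, and it is part of the final view of $v$. Hence $v\in\mathcal D(Z_E)$ whenever $E$ is a union of sets $G_j$. Take a minimal subfamily that covers $G$. Let $E$ be one member and let $F$ be the union of the others. ∎

**Lemma A.2.** *Under assumption (1), each $b\in U$ is good with probability at most $1-\zeta$.*

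*Proof.* Suppose not. Conditioned on any one type, $b$ then fails to be good with probability at most $4^\ell\zeta$. Since $\Lambda^{Rg}\ge 64^{2\ell}$,
$$4^\ell\zeta\le\tfrac18\,4^{-\ell}\Lambda^{-Rg}. \tag{3}$$

*Finding an expensive step.* A seed has its whole witness as content with probability $2^{-\ell}\Lambda^{-R}$, whatever that witness is. By (G2) and (3), a uniform witness $Z$ has $\mathcal D(Z)\ne\emptyset$ with probability at least $1/2$. Apply Lemma A.1 and the hypothesis of the theorem, and average over the at most $4^\ell$ ordered pairs of sets of atoms. We obtain nonempty sets $E,F$ with $|E|,|F|\le g$ and $\mathrm{cost}(E,F)\ge\alpha$, such that
$$\Pr_Z[E\text{ and }F\text{ meet on }Z]\ge\tfrac12\,4^{-\ell}. \tag{4}$$

We use two facts about the grids $(E,F)$ and $(\emptyset,E)$.

* **(a)** Fix a point, and an event of probability at least $\frac144^{-\ell}$ that is determined by the choices made in drawing $J_0$. With probability at least $\zeta$, the event occurs, the witness of the point lies in $J_R$, and $b$ is good. Indeed, the witness survives with probability at least $\Lambda^{-Rg}$ regardless of those choices, and we subtract the failure probability in (3).

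* **(b)** If $b$ is good, each server lies in $\mathcal D(Y)$ for at most $2^c$ sets $Y\subseteq J_R$. Indeed, such a $Y$ is contained in the set of at most $c$ tuples given by (G1).

*A witness on $E$ reaches many servers.* Let $\tau=2^{-c-1}\zeta\, n_{E,F}$. Suppose that, with probability at least $\frac144^{-\ell}$, the sets $E,F$ meet and $|\mathcal D(Z_E)|\le\tau$.

In the grid $(E,F)$, count the points $w$ such that this event holds for $Z_E\cup Z_F^w$, the witness $Z_F^w$ lies in $J_R$, and $b$ is good. By (a), the expected count is at least $\zeta n_{E,F}$. Every counted point shares a server with the one set $\mathcal D(Z_E)$. By (b), the count is therefore never more than $2^c\tau=\zeta n_{E,F}/2$. This is a contradiction, so (4) gives
$$\Pr\big[\,|\mathcal D(Z_E)|>\tau\,\big]\ge\tfrac14\,4^{-\ell}.$$

*There are many witnesses on $E$.* In the grid $(\emptyset,E)$, count the points $w$ such that $|\mathcal D(Z_E^w)|>\tau$, the witness $Z_E^w$ lies in $J_R$, and $b$ is good. By (a), the expected count is at least $\zeta n_{\emptyset,E}$. By (b), it is never more than $2^cp/\tau$. Using (2) and $2^{2c+1}\le1/\zeta$, we obtain
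$$p\ \ge\ 2^{-2c-1}\zeta^2\,n_{\emptyset,E}\,n_{E,F}\ \ge\ 2^{-k}\zeta^3n^\alpha .$$
This contradicts (1). ∎

### A.3 Simplifying a Successful Algorithm

We now drop the conditioning. Let $\pi$ be the success probability of the deterministic algorithm.

**Lemma A.3.** *With probability at least $\frac12\big(\pi-(R+2)2^{-h}\big)$, the set $U$ exists and all its parts are good.*

*Proof.* We expose the input in stages $i=0,\dots,R$. A part is either *frozen*, in which case all its random choices have been exposed, or *live*. Initially all parts are live. At the start of stage $i$, we know only the following about a live part: its type, its sets $J_0,\dots,J_i$, and that its level is at least $i$. We decide what to expose next using exposed information only, so the live parts stay conditionally independent.

The tuples in the sets $J_i$ of live parts are the *live tuples*. We regard views and messages as functions of the set of live tuples that are present, with every frozen part at its actual content. We maintain this invariant:

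> At the start of stage $i$, every view after round $i$ depends on at most $c$ live tuples.

It holds for $i=0$, because a source depends on at most one tuple. Freezing parts preserves it.

Any prescribed pattern of presence and absence on at most $c$ live tuples has conditional probability at least $4^{-c}$. Indeed, each part involved has level exactly $i$ with probability at least $1/2$, and its content is then a uniform subset of $J_i$.

Let $f=2\cdot4^cL$. A stage $i<R$ has three steps.

*Step 1: bound the number of potential senders.* Call a server *crowded* if it has at least $f$ senders whose message to it in round $i+1$ is not identically empty. While a crowded server exists, we perform a *trial*. We choose $f$ such senders, and freeze the at most $cf$ parts containing live tuples on which their views depend.

The trial determines the number $X$ of these senders that actually send a message. Each does so with probability at least $4^{-c}$, so
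$$2L\le\mathbb E[X]\le L+f\Pr[X>L].$$
Hence $X>L$ with conditional probability at least $4^{-c}/2$. In that case the algorithm fails, we call the trial *fatal*, and we stop.

When no crowded server is left, each view after round $i+1$ depends on at most $c+(f-1)c=cf$ live tuples. Call a set of $c_0$ units a *cluster* if the view of one server after round $i+1$ depends on a tuple from each of them. There are at most $p(cf)^{c_0}$ clusters.

*Step 2: thin out.* Expose which live parts have level $i$, and freeze them. Expose $J_{i+1}$ for the others. Their tuples outside $J_{i+1}$ are now known to be absent. A cluster *survives* if all its units are still live.

Since $c\le2^{c-1}$, we have $cf/\Lambda\le2^{-3c}$, and so
$$p\,(cf/\Lambda)^{c_0}\le m^\ell\,2^{-3\ell c_0^2}\le1/2 .$$
Units are kept independently. By a union bound, the probability that some $h$ pairwise disjoint clusters survive is at most $2^{-h}$.

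*Step 3: remove the clusters.* Take a maximal family of disjoint surviving clusters, and freeze the parts that contain their units. Each view after round $i+1$ now depends on tuples from fewer than $c_0$ live units. A unit has at most $\ell$ tuples, so the invariant holds for $i+1$.

*The last stage.* In stage $R$ we use trials to rule out guessing. Consider a live seed whose set $J_R$ is its whole witness $Z$. Suppose that some server outputs the answer given by $Z$ on a set of live tuples that omits some $t\in Z$. We freeze the part of $t$ and the parts of the at most $c$ live tuples on which this server depends.

All live parts now have level $R$. So with probability at least $2^{-c-1}\ge4^{-c}/2$, the actual input agrees with that set on these at most $c+1$ tuples. The server then outputs a false answer, and the trial is fatal. We repeat until a trial is fatal or no further trial is possible.

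*Few parts of level $R$ are frozen.* The probability that $2\cdot4^ch$ trials take place in total, none of them fatal, is at most $e^{-h}$. Let $M$ be the number of parts of level $R$. Its mean is $2^{-R}u^3\ge4(c+1)u^2\ge 8h$, because $u\ge\Lambda^{2R}$. By a Chernoff bound, $M\ge2(c+1)u^2$ except with probability $2^{-h}$.

Thus, with probability at least $\pi-(R+2)2^{-h}$, all of the following hold:

* the algorithm succeeds;
* there are fewer than $2\cdot 4^ch$ trials;
* each Step 3 uses fewer than $h$ clusters;
* $M\ge2(c+1)u^2$.

Fix such an outcome. A part of level $R$ can be frozen only in a trial or in Step 3. The number of these frozen parts is at most
$$2\cdot4^ch\cdot cf+Rhc_0\ \le\ \Lambda^Rh\ \le\ u .$$

*Choosing $U$.* For each live seed $b$ whose content is its whole witness $Z$, choose a server $v_b$ that outputs the corresponding answer. No trial is possible any more, so removing any tuple of $Z$ from the actual input changes the output of $v_b$, and hence its view. Call another live part a *helper* of $b$ if $v_b$ depends on one of its tuples. Each $b$ has at most $c$ helpers.

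The probability that $U$ contains a frozen part is at most $u^2/M$. The probability that it contains a part together with one of its helpers is at most $cM(u/M)^2$. So with probability at least $1/2$ neither happens.

In that case every $b\in U$ is good. Property (G1) follows from the invariant, since $I_b(Y)$ only fixes the live tuples outside $b$. For (G2), emptying the other parts of $U$ does not affect the view of $v_b$, whatever subset of $Z$ is present. Hence $v_b\in\mathcal D(Z)$. ∎

### A.4 Completing the Proof

By Lemma A.2 and conditional independence, the probability that $U$ exists and all its parts are good is at most $(1-\zeta)^u\le e^{-h}$. Together with Lemma A.3, this gives
$$\pi\ \le\ (R+4)\,2^{-h}\ =\ (R+4)\,2^{-R-3}\,2^{-s}\ <\ 2^{-s-1}.$$
Under assumption (1), an algorithm with $s$ bits of statistics therefore succeeds on the hard distribution with probability less than $1/2$. This proves Theorem 3.3. ∎
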